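# On Non-Stationary Dynamic Pricing: Arbitrary Contexts and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pricing for $T$ customers whose demand follows a generalized linear model with $d$-dimensional contexts and changing parameters. Jiang and Zhao (2026) gave a policy that adapts to the number of stationary segments $s_T$ and to the design-adjusted variation $V_T$. It is optimal up to a factor $\log^{3/2}(dT)$ for i.i.d. contexts with a nonsingular design, and they left adversarial contexts open. We give one policy that knows neither $s_T$ nor $V_T$ and, for any context sequence chosen in advance, has expected regret of order

$$\sqrt{s_TdT\log\frac{eT}{s_Td}}\ \wedge\ \Big\{\sqrt{dT\log\frac{eT}{d}}+d^{1/3}V_T^{1/3}T^{2/3}\Big\},$$

where the first rate applies when $s_Td\le T$. New lower bounds show that each of the two rates is minimax up to a constant for $d\ge3$. For i.i.d. contexts with $s\ge3$ segments and $T\gtrsim sd\log(dT)$, we show that the minimax rate is $\sqrt{sT\{d+\log\log(T/s)\}}$. The same policy attains it up to an additive $\sqrt{dT\log(eT/d)}$, with no eigenvalue condition. The main tool is a randomized test whose duration grows with the evidence it collects.

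*Keywords*: dynamic pricing, adversarial contexts, non-stationarity, minimax regret, sequential testing, exponential weights

## 1 Introduction

A seller who learns demand from sales data must sometimes post prices that she believes to be suboptimal. How often she should do so depends on how fast demand changes, which she rarely knows. Moreover, the events that change preferences usually change the mix of customers and products too. A pricing policy should therefore cope with changes in both the demand parameters and the contexts.

Jiang and Zhao (2026), henceforth JZ, solved the first half of this problem. Their MCP-DP algorithm satisfies, for large $T$ and with probability at least $1-9/T$,

$$R_T\le C\log^{3/2}(dT)\Big(\sqrt{s_TdT}\wedge\big\{\sqrt{dT}+d^{1/3}V_T^{1/3}T^{2/3}\big\}\Big).\tag{1}$$

They also prove a lower bound on expected regret of the same form without the logarithm. Their contexts are i.i.d. The proof of (1) takes the smallest eigenvalue of the design to be of order $1/d$, and smaller eigenvalues require a much longer horizon and further logarithms (JZ, Section S.4.2). They ask what can be achieved for adversarial contexts, and whether the lower bound changes. We answer both questions for oblivious adversaries.

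### 1.1 List of Contributions

Write

$$\rho_s=\sqrt{sdT\log\{eT/(sd)\}},\qquad \bar\rho_s=\sqrt{sT\{d+\log\log(16T/s)\}}.$$

- We construct an *audit based dynamic pricing* policy, AUD-DP. For arbitrary contexts its expected regret is $O(\rho_{s_T})$ and also $O(\rho_1+d^{1/3}V_T^{1/3}T^{2/3})$ (Theorem 3.1). The drift term carries no logarithm. The first bound follows from an oracle inequality, so it extends to demand that is only approximately piecewise stationary. A variant satisfies (1) with high probability for independent contexts with arbitrary, changing distributions (Corollary 3.1).

- We prove that both rates are exact for $d\ge3$ (Theorem 2.1). In particular, adversarial contexts are strictly harder than i.i.d. contexts under abrupt changes.

- For i.i.d. contexts and abrupt changes, we identify the minimax rate as $\bar\rho_s$. This improves both the upper and the lower bound of JZ. AUD-DP attains this rate without knowing $s$ once $s\ge\log(eT/d)$.

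Section 2 gives the model and the lower bounds. Section 3 describes the policy and its guarantees, and Section 4 lists what remains open. Complete proofs are in the supplement.

### 1.2 Related Literature

**Dynamic pricing with demand learning.** Keskin and Zeevi (2017) studied quadratic variation budgets without contexts. Our model, the design adjustment of the budget, and the use of a likelihood ratio as a proxy for regret come from JZ.

For stationary demand and adversarial contexts, Xu and Wang (2024) combined price perturbation with online convex optimization. They obtained regret $O(\sqrt{dT\log T})$ and a lower bound $\Omega(\sqrt{dT})$. We use their reduction of pricing to online prediction, and we show that the logarithm is necessary in our model. Our lower bounds rest on the uninformative price of Broder and Rusmevichientong (2012), in the form used by JZ.

Baby, Xu and Wang (2023) and Feng and Rezaeimoghadam (2026) treat changing linear valuations. Those models have no unknown price sensitivity and lead to different rates.

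**Non-stationary bandits.** Randomly scheduled tests at many time scales were developed by Auer, Gajane and Ortner (2019), Chen et al. (2019) and Wei and Luo (2021). Hu et al. (2026) allow changing action sets in linear bandits, but their optimal dependence on the drift requires a known budget.

Our outer loop is closest to that of Zhang (2026) for adversarial multi-armed bandits. That algorithm separates learning rounds from testing rounds, gives its tests heavy-tailed random parameters, and doubles a learning rate when the tests find enough improvement. It loses a factor $\log^4T$. Our new ingredient is a rule for extending a test, with an analysis that loses only a constant.

**Online prediction and change-point analysis.** Two of our subroutines are forms of continuous exponential weights (Hazan, Agarwal and Kale, 2007). One uses fixed share (Herbster and Warmuth, 1998; Zhang, Zhao and Sugiyama, 2025). The other uses discounting, as do Jacobsen and Cutkosky (2024). Penalizing a segment by the logarithm of its length is familiar from universal coding (Willems, 1996). Sampling more when a change is suspected is familiar from quickest detection (Banerjee and Veeravalli, 2013). Iterated logarithms also arise in offline estimation of piecewise constant signals (Gao, Han and Zhang, 2020).

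### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $\mathbf e_i$ for the $i$th basis vector. Empty sums are zero. The constants $c,C>0$ may change from line to line. They depend only on the price range, the function $\psi$ and the constants in Assumptions 2.2–2.3. Throughout, $d\le T$.

## 2 Problem Formulation and Lower Bounds

### 2.1 Model Setup

In round $t\in[T]$ the seller sees $z_t\in\mathcal Z\subset\mathbb R^d$, posts $p_t\in[l,u]$ with $0\le l<u$, and observes the demand

$$y_t=\psi'(x_t^\top\theta_t)+\xi_t,\qquad x_t=(z_t^\top,-p_tz_t^\top)^\top.$$

The parameters $\theta_t=(\alpha_t^\top,\beta_t^\top)^\top\in\Theta\subset\mathbb R^{2d}$ are deterministic and unknown. The seller knows $T$, $\psi$, $\Theta$ and the constants below.

**Assumption 2.1.** The sequence $(z_1,\dots,z_T)$ is drawn before the interaction from an arbitrary joint distribution. It may be deterministic.

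**Assumption 2.2.** Given all contexts, the past and $p_t$, the law of $\xi_t$ depends only on $(x_t,\theta_t)$, and $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The function $\psi$ is of class $C^3$, with $\psi''>0$.

**Assumption 2.3.** The set $\Theta$ is compact and convex, and $z^\top\alpha,z^\top\beta\in[c_l,c_u]$ on $\mathcal Z\times\Theta$. The revenue $r(p;z,\theta)=p\,\psi'(z^\top\alpha-pz^\top\beta)$ has a maximizer $p^*(z,\theta)\in[l,u]$ that is a Lipschitz function of $(z^\top\alpha,z^\top\beta)$.

Assumptions 2.2–2.3 are the demand conditions that JZ work with; see their Section S.4.2 for the Lipschitz property. They cover linear and logistic demand with price sensitivity bounded away from zero. Assumption 2.1 replaces their independence, identical distribution and eigenvalue conditions.

### 2.2 Measures of Non-stationarity

Let $s_T=1+\#\{t\ge2:\theta_t\ne\theta_{t-1}\}$ be the number of stationary segments. The prediction error of $\theta$ in round $t$ is

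$$e_t(\theta)=\{z_t^\top(\alpha-\alpha_t)\}^2+\{z_t^\top(\beta-\beta_t)\}^2\le C.$$

**Definition 2.1 (Variation).** Put $\|h\|_*^2=\max_{t}h^\top(I_2\otimes\mathbb Ez_tz_t^\top)h$, and

$$V_T=\sup_{1\le t_0\le t_1\le\dots\le t_k\le T}\ \sum_{j=1}^k\|\theta_{t_j}-\theta_{t_{j-1}}\|_*^2.$$

For identically distributed contexts, this is exactly the budget of JZ.

**Definition 2.2 (Approximation error).** Let $M_s$ be the minimum of $\sum_{t\le T}e_t(\vartheta_t)$ over sequences $(\vartheta_t)$ in $\Theta$ with at most $s$ stationary segments.

Thus $M_s$ is a function of the realized contexts, and $M_{s_T}=0$. Altering an $s$-segment sequence in $k$ rounds leaves $M_s\le Ck$.

For $s\le T$, split $[T]$ into $s$ intervals of length at most $2T/s$, and approximate $\theta_t$ by its first value on each interval. The largest squared deviations on the intervals sum to at most $V_T$. Hence

$$\mathbb EM_s\le 2TV_T/s.\tag{2}$$

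### 2.3 Pricing Policies and Performance Metric

A policy chooses $p_t$ from the past observations, $z_t$ and its own randomness. With $p_t^*=p^*(z_t,\theta_t)$, its regret is

$$R_T=\sum_{t=1}^T\{r(p_t^*;z_t,\theta_t)-r(p_t;z_t,\theta_t)\}.$$

Each summand lies in $[0,C]$. For the greedy price $p=p^*(z_t,\theta)$ we also have

$$r(p_t^*;z_t,\theta_t)-r(p;z_t,\theta_t)\le Ce_t(\theta).\tag{3}$$

To see this, let $f=r(\cdot;z_t,\theta_t)-r(\cdot;z_t,\theta)$. Since $p$ is optimal for $\theta$, the left side is at most $f(p_t^*)-f(p)$. Both $\sup|f'|$ and $|p_t^*-p|$ are at most $C\sqrt{e_t(\theta)}$.

### 2.4 Minimax Lower Bounds

**Theorem 2.1.** Take linear demand, standard Gaussian noise and prices in $[1/2,3/2]$. In each case below there are sets $\mathcal Z,\Theta$ satisfying Assumption 2.3 with absolute constants, such that every policy has the stated regret on some instance.

1. If $d\ge3$ and $1\le s\le T/d$, then $\mathbb ER_T\ge c\rho_s$ on an instance with deterministic contexts and $s_T\le s$.
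2. If $d\ge3$ and $0\le V\le T/d$, then $\mathbb ER_T\ge c(\rho_1+d^{1/3}V^{1/3}T^{2/3})$ on an instance with deterministic contexts and $V_T\le V$.
3. If $3\le s\le T$ and $T\ge Csd\log(dT)$, then $\mathbb ER_T\ge c\bar\rho_s$ on an instance with $s_T\le s$ and contexts i.i.d. uniform on $\{\mathbf e_1,\dots,\mathbf e_d\}$.

At the upper ends of the ranges in parts 1 and 2, the regret is already linear in $T$.

In part 1, the contexts magnify the binary digits of each parameter one at a time, and each digit must be learned separately. In part 3, the seller must watch for changes of about $\log(T/s)$ different sizes at once. The proof is in Section S.1.

## 3 An Audit Based Algorithm

### 3.1 Algorithm Overview

A *probe* is a round whose price is drawn uniformly from $\{l,u\}$. Its loss is $\ell_t(\theta)=\psi(x_t^\top\theta)-y_tx_t^\top\theta$. For a set $S$ of probes and predictions $\widehat\theta_t\in\Theta$, define

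$$\Lambda(S)=\sum_{t\in S}\ell_t(\widehat\theta_t)-\min_{\theta\in\Theta}\sum_{t\in S}\ell_t(\theta).$$

AUD-DP runs in epochs. Each epoch has a budget $B$ and a *learner*, which requests probes and supplies predictions. Separate *audits* test whether the learner's total error has exceeded the budget. If every learner fails, the budget is doubled.

**(I) The learners.** Each learner has a rate $\epsilon\in(0,1/2]$ and sees only the probes that it requests. Let $\nu$ be the uniform distribution on $\Theta$ within its affine hull. Let $m_\psi>0$ be the minimum of $\psi''(a-pb)$ over $a,b\in[c_l,c_u]$ and $p\in[l,u]$. Put $\eta_0=m_\psi/(2\sigma^2)$.

The first two learners keep a distribution $\mu_t$, initially $\nu$, and predict its mean. They probe independently with probability $\epsilon$ in each round. After a probe they multiply the density by $e^{-\eta_0\ell_t}$ and normalize. They differ in how they forget.

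- *Learner S (sharing)* replaces $\mu$ by $(1-\epsilon^2)\mu+\epsilon^2\nu$ at the end of every round.
- *Learner D (discounting)* replaces the density by its normalized square root at the end of every round whose index is a multiple of $\lceil d/\epsilon^2\rceil$.

*Learner R (refitting)* is intended for i.i.d. contexts. Put $J=\lceil\log_2(1/\epsilon)\rceil$, $D=d+\lceil\log J\rceil$ and $n=2^JD$. Call a set $S$ *flagged* if $\Lambda(S)>C_2D$. With large integer constants $C_1,C_2$, the learner repeats the following cycle.

1. Probe $C_1n$ consecutive rounds. Use a minimizer $\widehat\theta$ of their total loss as the prediction for the cycle.
2. Perform $n$ *steps*. A step has $2^J$ rounds, of which only the last is a probe.
3. After step $k$, for each $j\in\{0,\dots,J\}$ such that $2^jD$ divides $k$, test the probes of the last $2^jD$ steps. If they are flagged, pause the steps and run a *check*. A check probes fresh consecutive sets of sizes $2^{j+1}D,2^{j+2}D,\dots$ until one is not flagged.
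4. End the cycle at once if its checks have used $n$ probes in total.

Suppose a learner runs alone from some round until round $T$. Its *cost* $K$ is its number of probes plus the sum of $e_t(\widehat\theta_t)$ over its other rounds.

**Proposition 3.1.** The following hold for every starting round.

1. For Learner S and every $s$, $\ \mathbb E[K\mid z_{1:T}]\le C\{\epsilon T+sd\,\epsilon^{-1}\log(1/\epsilon)+M_s\}$.
2. For Learner D, $\ \mathbb E[K\mid z_{1:T}]\le C\{\epsilon T+d\,\epsilon^{-1}\log(1/\epsilon)+X_\epsilon\}$. Here $X_\epsilon\ge0$ is a function of the contexts that does not depend on the starting round, and $\mathbb EX_\epsilon\le CdV_T/\epsilon^2$.
3. For Learner R and i.i.d. contexts, $\ \mathbb EK\le C[\epsilon T+s_T\epsilon^{-1}\{d+\log\log(8/\epsilon)\}]$.

**(II) The budget.** Group the rounds into $N=\lfloor T/d\rfloor$ *batches* of $d$ rounds. Any remaining rounds are priced arbitrarily.

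> **Algorithm 1 (AUD-DP).** Input: a small constant $c_0$ and a number of repetitions $m\ge1$.
>
> For stages $k=0,1,\dots$, set $b=2^k\lceil\sqrt{N\log(eN)}\rceil$, $B=B_k=bd$ and $\epsilon=(c_0B/T)\wedge\frac12$. Run $3m$ epochs, $m$ with each learner, stopping when the batches run out. In each epoch:
>
> 1. Start a fresh learner with rate $\epsilon$, and discard all earlier audits.
> 2. In each round, probe for the learner if it asks. Otherwise, probe for the audits if one is active. Otherwise, post $p^*(z_t,\widehat\theta_t)$.
> 3. After each batch, interrupt the epoch if an audit raises an alarm or if the epoch has used at least $B$ probes.

The initial $b$ is at most $N$, and $b^2/\log(eb)$ increases for $b\ge1$. Therefore every epoch satisfies

$$N\log(eb)\le b^2.\tag{4}$$

### 3.2 The Audit Subroutine

For an interval $I$ of batches, let $\Lambda(I)$ be computed on the rounds of $I$ in which the learner does not probe. Fix a small constant $\eta>0$. The *evidence* in batches $i,\dots,j$ is

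$$L_{i,j}=\max_{I_1,\dots,I_k}\ \frac{\exp\{(\eta/d)\sum_{q=1}^k\Lambda(I_q)\}}{\prod_{q=1}^{k-1}8|I_q|^2},\qquad L_{i,i-1}=1.\tag{5}$$

The maximum is over partitions of $\{i,\dots,j\}$ into any number of consecutive intervals. The last interval is not penalized.

> **Algorithm 2 (Audits).** Let $\kappa=1/300$. At the start of each batch $i$, give audit $i$ an independent *credit* $W_i$ with $\mathbb P(W_i\ge w)=1\wedge\{\kappa/(bw)\}$.
>
> Audit $i$ is *active* in batch $j\in\{i,\dots,i+b-1\}$ if it has not yet raised an alarm and
> $$\sum_{k=i}^{j}\frac1{L_{i,k-1}}\le W_i.$$
> An active audit raises an *alarm* at the end of batch $j$ if $W_iL_{i,j}\ge b^2$ or $j=i+b-1$.

An audit pays for each batch from its credit, and the payment falls as its evidence grows. It needs only data from batches in which it was active. Most audits have $W_i<1$ and never start.

The first guarantee says that an epoch whose learner has low cost is unlikely to be interrupted.

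**Proposition 3.2 (Control on interruptions).** Condition on the contexts, the history before an epoch, and the stand-alone run of its learner until round $T$. If that run has cost $K$, the epoch is interrupted with probability at most $1/8+2K/B$.

The second says that no learner can incur much regret unnoticed. Put $\Gamma=\min_{s\ge1}(\sqrt{sdT}+M_s)$.

**Proposition 3.3 (Power).** There are numbers $\omega_1,\dots,\omega_N\ge0$, determined by the contexts and parameters, with $\sum_i\omega_i\le C\Gamma$ and the following property. The regret of each epoch is at most

$$CB(1+\zeta)+\sum_{i\text{ in the epoch}}\omega_i.$$

Here $\zeta\ge0$ is determined by the contexts and the history through the epoch. Given the contexts and the history before the epoch, $\mathbb Ee^{\zeta}\le2$.

**Remark 3.1.** The payment rule is suggested by a noiseless calculation in continuous time. If log-evidence accrues at rate $a$, an audit started at $i$ needs credit $v(i)=\int_i^j\exp(-\int_i^ka)\,dk$ to last until $j$. Then

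$$1/v=a-(\log v)'.$$

The audit has this much credit with probability proportional to $1/v(i)$. Integrating over $i$ gives the total log-evidence plus a boundary term, however the errors are spread over time. The proofs use a discrete form of this identity in both directions.

### 3.3 Upper Bound Results

**Theorem 3.1.** Suppose Assumptions 2.1–2.3 hold. There are constants $c_0,\eta,C_1,C_2$ for which AUD-DP with $m=1$ satisfies all of the following.

1. $\displaystyle \mathbb ER_T\le C\,\mathbb E\min_{1\le s\le T/d}(\rho_s+M_s)$. In particular, $\mathbb ER_T\le C\rho_{s_T}$ if $s_T\le T/d$.
2. $\mathbb ER_T\le C(\rho_1+d^{1/3}V_T^{1/3}T^{2/3})$.
3. If the contexts are i.i.d., then $\mathbb ER_T\le C(\rho_1+\bar\rho_{s_T})$.

Parts 1 and 2 match Theorem 2.1 up to constants. Part 2 also matches the i.i.d. lower bound of JZ, in its range of validity, once $V_T\ge\sqrt{d/T}\log^{3/2}(eT/d)$.

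Part 3 matches Theorem 2.1(3) once $s_T\ge\log(eT/d)$. When $s$ is known, Learner R alone with $\epsilon=(\bar\rho_s/T)\wedge\frac12$ has expected regret $O(\bar\rho_s)$. Thus $\bar\rho_s$ is the minimax rate on the whole range of Theorem 2.1(3).

Repeating the epochs gives a high-probability bound.

**Corollary 3.1.** For every $m\ge1$, with probability at least $1-2e^{-m}$,

$$R_T\le Cm\min_{1\le s\le T/d}(\rho_s+M_s).$$

If the contexts are independent, $T\ge2$ and $m=\lceil\log T\rceil$, then (1) holds with probability at least $1-3/T$.

**A Sketch of Proof.** By Proposition 3.3, the expected regret is bounded by a constant times $\mathbb E\Gamma$ plus the expected sum of the budgets used. Proposition 3.1 shows that some learner has cost well below $B$ once $B$ exceeds a multiple of the desired rate. By Proposition 3.2, each further stage is then passed with probability about $1/4$ at most. Budgets only double, so their expected sum is geometric. Section S.3 gives the details.

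## 4 Conclusion

For arbitrary contexts fixed in advance and $d\ge3$, one policy attains the minimax regret up to a constant under both abrupt changes and drift. Ignorance of the type and amount of change therefore costs only a constant.

Three questions remain. For i.i.d. contexts with very few changes or very little drift, we do not know how far the additive term $\rho_1$ can be reduced. Our analysis does not cover contexts or parameters that react to past prices. Finally, our results are statistical: Learners S and D integrate over $\Theta$, and we have not studied their implementation or numerical performance.

## References

Auer, P., Gajane, P. and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Baby, D., Xu, J. and Wang, Y.-X. (2023). Non-stationary contextual pricing with safety constraints. *TMLR*.

Banerjee, T. and Veeravalli, V. V. (2013). Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inform. Theory*.

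Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.

Chen, Y., Lee, C.-W., Luo, H. and Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*.

Feng, Y. and Rezaeimoghadam, A. (2026). Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics*.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*

Hu, Z., Yao, Y., Zhang, J. and Zhou, Z. (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.

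Jacobsen, A. and Cutkosky, A. (2024). Online linear regression in dynamic environments via discounting. arXiv:2405.19175.

Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: adaptivity and optimality. arXiv:2607.24115.

Keskin, N. B. and Zeevi, A. (2017). Chasing demand: learning and earning in a changing environment. *Mathematics of Operations Research*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.

Willems, F. M. J. (1996). Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inform. Theory*.

Xu, J. and Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.

Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

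Zhang, Y.-J., Zhao, P. and Sugiyama, M. (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616.

---

# Supplementary Material

Section S.1 proves the lower bounds. Section S.2 proves Propositions 3.1–3.3. Section S.3 proves Theorem 3.1 and Corollary 3.1.

## S.1 Proof of Theorem 2.1

All instances have the form

$$y_t=2-p_t+g_t(1-p_t)+\xi_t,\qquad g_t\in[0,1],\quad \xi_t\sim\mathcal N(0,1).$$

The optimal price is $q(g)=(2+g)/(2+2g)$, and the regret of a round is at least $(p_t-q(g_t))^2$. For $g,g'\in[0,1]$,

$$g/4\le1-q(g)\le g/2,\qquad |q(g)-q(g')|\ge|g-g'|/8.\tag{S.1}$$

### S.1.1 Deterministic contexts

**Step 1: Construction.** Let $\Theta$ consist of the pairs $\alpha=(2,1,w)$, $\beta=(1,1,w)$ with $w\in[0,1/4]^{d-2}$. Let

$$\mathcal Z=\{(1,-a,\lambda\mathbf e_i):a\in[0,1/4],\ \lambda\in[0,1],\ i\in[d-2]\}.$$

Then $g=\lambda w_i-a\in[-1/4,1/4]$ on $\mathcal Z\times\Theta$, so Assumption 2.3 holds.

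Put $n_0=\lfloor T/(sd)\rfloor$, and take any integer $J\ge1$ with $J16^{J-1}\le n_0$. Set $n=\lfloor n_0/J\rfloor$ and $\delta=n^{-1/4}/8$. Since $n\ge16^{J-1}$, we have $2^J\delta\le1/4$.

Each of $s$ segments consists of $d-2$ consecutive cells, one for each coordinate $i$. Each cell has $J$ phases of $n$ rounds, and its own bits $o_1,\dots,o_J\in\{0,1\}$. Throughout the segment set $w_i=\delta\sum_{k\le J}o_k2^{J-k}$. In phase $j$ of the cell use the context

$$\Big(1,\ -\delta\sum_{k<j}o_k2^{j-k},\ 2^{j-J}\mathbf e_i\Big).$$

In that phase, $g_t=\delta\sum_{k\ge j}o_k2^{j-k}\in[0,2\delta]$. Leftover rounds at the end use the last parameter and the context $(1,0,0)$.

There are $H=s(d-2)J$ bits, one per phase. Draw them independently and uniformly, and let $\bar R$ be the resulting Bayes regret.

**Step 2: Information.** Flipping $o_j$ changes no context up to the end of its own phase. It changes $g_t$ by $\delta2^{j'-j}$ in phase $j'\le j$ of its cell, and it changes no earlier cell. The Kullback–Leibler divergence between the two interactions, stopped at the end of phase $j$, is therefore

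$$\frac{\delta^2}{2}\sum_{j'\le j}4^{j'-j}\,\mathbb E\sum_{t\in\text{phase }j'}(1-p_t)^2.$$

By (S.1), $(1-p_t)^2\le2(p_t-q(g_t))^2+2\delta^2$. Averaged over bit positions and bit vectors, the divergence is thus at most

$$\frac{2\delta^2}{3H}\,(2\bar R+2Hn\delta^2).$$

Suppose $\bar R\le Hn\delta^2$. Then this is at most $8n\delta^4/3<1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

**Step 3: Regret.** In the phase of the flipped bit, the two optimal prices differ by at least $\delta/8$. The two regrets of any price therefore sum to at least $\delta^2/128$. So in each such round, the two expected regrets sum to at least $(1-\mathrm{TV})\delta^2/128$.

Averaging gives $\bar R\ge Hn\delta^2/512$. This also holds if the supposition in Step 2 fails. Since $n\ge T/(4sdJ)$ and $d-2\ge d/3$,

$$\bar R\ge c\sqrt{sdTJ}.\tag{S.2}$$

The largest admissible $J$ is of order $\log\{eT/(sd)\}$, which proves part 1.

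**Step 4: The variation class.** Part 1 with $s=1$ gives the bound $c\rho_1$. This suffices if $V^2T/d<1$.

Otherwise take $J=1$ and $s=\lfloor(V^2T/d)^{1/3}\rfloor\le T/d$. Now every $w_i$ lies in $\{0,\delta\}$. Along any increasing sequence of times, at most $s-1$ increments are nonzero. Hence

$$V_T\le2s\delta^2\le s^{3/2}\sqrt{d/T}\le V.$$

Then (S.2) gives $\bar R\ge c\,d^{1/3}V^{1/3}T^{2/3}$, which proves part 2.

### S.1.2 I.i.d. contexts

Take contexts uniform on the basis vectors, and $\alpha=2\cdot\mathbf 1+w$, $\beta=\mathbf 1+w$ with $w\in[0,1]^d$. For this model, JZ (Theorem 2.1 and its proof) show that some instance with at most $s$ segments has expected regret at least $c\sqrt{sdT}$, provided $d\ge2$ and $T\ge Csd\log(dT)$.

It remains to prove the bound $c\sqrt{sT\log\log(16T/s)}$, which also covers $d=1$. We use $w=g_t\mathbf 1$, so the contexts play no role.

**Step 1: A prior on one stretch.** Consider $n=2\lfloor T/s\rfloor$ rounds. By hypothesis, $n$ exceeds a large constant. Set

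$$J=\lfloor\tfrac14\log_2n\rfloor,\quad \lambda=\sqrt{\frac{\log J}{n}},\quad \varrho=\frac{\sqrt{n\log J}}4,\quad n_j=2^j\lceil\varrho\rceil,\quad \delta_j^2=\frac{\varrho}{n_j}\quad(j\in[J]).$$

For large $n$ we have $n_J\le n/2$ and $\lambda n_J\le\varrho/128$.

Under $\mathbb P_0$, let $g\equiv0$. Under $\mathbb P_{t,j}$, let $g=\delta_j$ on the window $[t,t+n_j)$ and $g=0$ elsewhere. The prior picks $\mathbb P_0$ with probability $1/2$. Otherwise it picks $(t,j)$ uniformly from $[n/2]\times[J]$.

Write $U_k=(1-p_k)^2$. If $\mathbb E_0\sum_kU_k\ge\lambda n/16$, the Bayes regret is at least $\varrho/8$. Assume the contrary from now on.

**Step 2: Sudden bursts of exploration are rare.** Put $U_k=0$ for $k>n$. Define a queue by $Q_1=0$ and $Q_{k+1}=(Q_k+U_k-\lambda)_+$. Call $k$ *busy* if $Q_k>0$. We have

$$Q_{k+1}-Q_k\le U_k-\lambda\mathbb I\{Q_{k+1}>0\}.$$

Summing shows that there are at most $\sum_kU_k/\lambda$ busy times. Their expected number under $\mathbb P_0$ is thus at most $n/16$. In particular, the average of $\mathbb P_0(Q_t>0)$ over $t\le n/2$ is at most $1/8$.

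Let

$$F_{t,j}=\Big\{Q_t=0,\ \sum_{t\le k<t+n_j}U_k>2\lambda n_j\Big\}.$$

On this event $Q_{t+n_j}>\lambda n_j$. The queue falls by at most $\lambda$ per round. Hence a maximal run of more than $n_j$ busy times begins in $(t,t+n_j]$.

A run of length $h$ arises in this way from at most $\sum_{j:n_j\le h}n_j\le2h$ pairs $(t,j)$. Therefore $\sum_{t,j}\mathbb P_0(F_{t,j})\le n/8$. The average of $\mathbb P_0(F_{t,j})$ is thus at most $1/(4J)$.

**Step 3: Change of measure.** Fix $(t,j)$. Stop at the end of the window, or as soon as a posted price makes the window sum exceed $2\lambda n_j$. In the second case, stop before seeing the demand at that price. The event $F_{t,j}$ is determined by the stopped interaction.

The mean shifts of the observed demands are predictable. Their squares sum to at most $2\lambda n_j\delta_j^2=\frac12\log J$. The Gaussian likelihood ratio $Z$ of the stopped interaction therefore satisfies $\mathbb E_0Z^2\le\sqrt J$. By Cauchy–Schwarz,

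$$\mathbb P_{t,j}(F_{t,j})\le J^{1/4}\,\mathbb P_0(F_{t,j})^{1/2}.$$

By Step 2, the average of this is at most $J^{-1/4}/2\le1/4$. Also $\mathbb P_{t,j}(Q_t>0)=\mathbb P_0(Q_t>0)$, because the two models agree before $t$.

So, with average probability at least $1/2$ under the alternatives, the window sum is at most $2\lambda n_j$. On that event, (S.1) shows that the regret is at least

$$\tfrac12n_j\{1-q(\delta_j)\}^2-2\lambda n_j\ge\varrho/32-\varrho/64=\varrho/64.$$

**Step 4: Concatenation.** In both cases of Step 1, the Bayes regret of a stretch is at least $c\sqrt{n\log\log n}$. Concatenate $\lfloor(s-1)/2\rfloor\ge s/4$ stretches with independent priors, and put $g=0$ afterwards. There are at most $s$ segments. Within a stretch, earlier observations act only as independent randomization. The Bayes regret bounds therefore add, which proves part 3. $\square$

## S.2 Technical details in Section 3

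### S.2.1 Moment bounds for probes

Write $\Delta_t(\theta)=\ell_t(\theta)-\ell_t(\theta_t)$.

**Lemma S.1.** Fix the contexts. For a probe, $\theta\in\Theta$ and $0<\lambda\le\eta_0$:

(a) $\mathbb E\Delta_t(\theta)\le Ce_t(\theta)$ and $\mathbb E\Delta_t(\theta)^2\le Ce_t(\theta)$.

(b) $\mathbb Ee^{-\lambda\Delta_t(\theta)}\le1-c\lambda e_t(\theta)$ and $\mathbb Ee^{\lambda\Delta_t(\theta)}\le e^{C\lambda e_t(\theta)}$.

(c) For a fixed set $S$ of independent probes, fixed predictions and $\lambda\le\eta_0/2$,

$$\mathbb Ee^{\lambda\Lambda(S)}\le\exp\Big[C\lambda\Big\{d+\sum_{t\in S}e_t(\widehat\theta_t)\Big\}\Big].$$

*Proof.* Let $h_t=x_t^\top(\theta-\theta_t)$. Then $h_t^2\le Ce_t(\theta)\le C$. Since $l\ne u$, also $\mathbb Eh_t^2\ge ce_t(\theta)$. Taylor's theorem gives

$$m_\psi h_t^2/2\le\Delta_t(\theta)+\xi_th_t\le Ch_t^2.$$

This implies (a) and the second bound in (b). Given the price, it also implies

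$$\mathbb Ee^{-\lambda\Delta_t(\theta)}\le e^{-\lambda m_\psi h_t^2/4}\le1-c\lambda h_t^2.$$

Averaging over the price proves the first bound in (b).

For (c), write $\Lambda(S)=\sum_S\Delta_t(\widehat\theta_t)+Y$ with $Y=\sup_\theta\{-\sum_S\Delta_t(\theta)\}$. Condition on the prices. As $\theta$ varies, the vector $h=(h_t)_{t\in S}$ stays in a subspace of dimension at most $2d+1$. Let $P$ be the orthogonal projection onto that subspace. Then

$$Y\le\sup_{h=Ph}\{\xi^\top h-m_\psi\|h\|^2/2\}=\|P\xi\|^2/(2m_\psi).$$

As in Hsu, Kakade and Zhang (2012), introduce an independent standard Gaussian vector $G$. We get

$$\mathbb Ee^{\eta_0Y}\le\mathbb Ee^{\|P\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\xi^\top PG/(\sqrt2\sigma)}\le\mathbb Ee^{\|PG\|^2/4}\le2^{d+1/2}.$$

By Jensen's inequality, $\mathbb Ee^{2\lambda Y}\le e^{C\lambda d}$. Cauchy–Schwarz and (b) finish the proof. $\square$

### S.2.2 Proof of Proposition 3.1

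**Common part for Learners S and D.** Fix the contexts, and let $I_t$ indicate a probe. Put $I_t=0$ before the starting round. The expected number of probes is at most $\epsilon T$. Replacing $\ell_t$ by $\Delta_t$ does not alter the updates.

Define $\chi_t=-\log\int e^{-\eta_0I_t\Delta_t}\,d\mu_t$. Jensen's inequality, Lemma S.1(b) and convexity of $e_t$ give

$$\mathbb E[\chi_t\mid\text{past}]\ge-\log\Big(1-c\epsilon\int e_t\,d\mu_t\Big)\ge c\epsilon\,e_t(\widehat\theta_t).\tag{S.3}$$

For $\theta^\circ\in\Theta$, the set $\Theta(\theta^\circ)=(1-\epsilon)\theta^\circ+\epsilon\Theta$ satisfies

$$\nu(\Theta(\theta^\circ))\ge\epsilon^{2d},\qquad e_t\le e_t(\theta^\circ)+C\epsilon\ \text{ on }\Theta(\theta^\circ).\tag{S.4}$$

**Learner S.** Consider a random path $(\vartheta_t)$ that starts from $\nu$ and is redrawn from $\nu$ with probability $\epsilon^2$ after each round. By induction on the rounds, $\exp(-\sum_t\chi_t)$ is the average over this path of $\exp\{-\eta_0\sum_tI_t\Delta_t(\vartheta_t)\}$.

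Fix a comparator attaining $M_s$. Keep only the paths that are redrawn exactly at its change-points and lie in the sets (S.4) around its values. These paths have probability at least $(1-\epsilon^2)^T\epsilon^{2s+2ds}$. Apply Jensen's inequality to the conditional law of the path, and then Lemma S.1(a). This gives

$$\mathbb E\sum_t\chi_t\le2\epsilon^2T+4sd\log(1/\epsilon)+C\epsilon(M_s+\epsilon T).$$

Together with (S.3), this proves part 1.

**Learner D.** Split $[T]$ into $H$ blocks of length $n=\lceil d/\epsilon^2\rceil$, the last possibly shorter. Let $t_k$ be the last round of block $k$. Define

$$G_0=0,\qquad G_k=\tfrac12G_{k-1}+\eta_0\sum_{t\in\text{block }k}I_t\Delta_t,\qquad \Phi(G)=-\log\int e^{-G}d\nu.$$

The sum of $\chi_t$ over block $k$ is $\Phi(G_k)-\Phi(G_{k-1}/2)$. Hence

$$\sum_t\chi_t=\Phi(G_H)+\sum_{k<H}\{\Phi(G_k)-\Phi(G_k/2)\}.$$

Each $G_k$ is convex. Restricting the integral to $(\Theta+\theta_{t_k})/2$ gives

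$$\int e^{-G_k}d\nu\ge2^{-2d}\int e^{-G_k((\theta+\theta_{t_k})/2)}\,d\nu(\theta)\ge2^{-2d}e^{-G_k(\theta_{t_k})/2}\int e^{-G_k/2}d\nu.$$

Thus the $k$th difference is at most $2d\log2+G_k(\theta_{t_k})/2$. By (S.4) and Jensen's inequality, $\Phi(G_H)$ is at most $2d\log(1/\epsilon)$ plus the average of $G_H$ on $\Theta(\theta_{t_H})$.

Now set

$$X_\epsilon=\sum_{k\le H}\sum_{j\le k}2^{j-k}\sum_{t\in\text{block }j}e_t(\theta_{t_k}).$$

Lemma S.1(a) and $d(H-1)\le\epsilon^2T$ give

$$\mathbb E\sum_t\chi_t\le C\{\epsilon^2T+d\log(1/\epsilon)+\epsilon X_\epsilon\}.$$

With (S.3), this is the claimed bound on the cost.

It remains to average $X_\epsilon$ over the contexts. Put $t_0=1$ and $v_i=\max_{t_{i-1}\le t\le t_i}\|\theta_t-\theta_{t_i}\|_*^2$. Then $\sum_iv_i\le V_T$. For $t$ in block $j\le k$, the triangle inequality gives $\mathbb Ee_t(\theta_{t_k})\le(k-j+1)\sum_{i=j}^kv_i$. Therefore

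$$\mathbb EX_\epsilon\le n\sum_iv_i\sum_{h\ge0}2^{-h}(h+1)^2\le12nV_T.$$

This proves part 2.

**Learner R.** Its decision to probe does not depend on the current context. Within a stationary segment, its successive probes are therefore i.i.d., and $\mathbb Ee_t(\theta)=\|\theta-\theta_t\|_*^2$.

*Step 1: The fit.* Suppose the parameter stays at $\theta^\circ$ and the horizon is unlimited. Let $\bar\Delta$ be the average of $\Delta_t$ over the $n'=C_1n$ fitting probes. Let $\Sigma=I_2\otimes\mathbb Ez_tz_t^\top$, with pseudoinverse $\Sigma^+$. Almost surely $x_t$ lies in the range of $\Sigma$, and $\mathbb Ex_t^\top\Sigma^+x_t\le Cd$.

Let $\varepsilon_t$ denote either $\xi_t$ or independent random signs. Cauchy–Schwarz gives

$$\mathbb E\sup_{\|h\|_*\le a}\Big|\frac1{n'}\sum_t\varepsilon_tx_t^\top h\Big|\le Ca\sqrt{d/n'}.$$

On $\Theta$, $\Delta_t(\theta^\circ+h)$ equals $-\xi_tx_t^\top h$ plus a $C$-Lipschitz function of $x_t^\top h$ that vanishes at zero. By the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), such functions increase a Rademacher average by at most a factor $2C$. Symmetrization then yields

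$$\mathbb E\sup_{\theta\in\Theta:\|\theta-\theta^\circ\|_*\le a}|\bar\Delta(\theta)-\mathbb E\bar\Delta(\theta)|\le Ca\sqrt{d/n'}.$$

If $\|\widehat\theta-\theta^\circ\|_*>a$, convexity gives a point at distance $a$ from $\theta^\circ$ where $\bar\Delta\le0$. At that point $\mathbb E\bar\Delta\ge ca^2$. By Markov's inequality, this has probability at most $Ca^{-1}\sqrt{d/n'}$.

Take $a^2=D/n$ and $C_1$ large. Then $\|\widehat\theta-\theta^\circ\|_*^2\le D/n$ with probability at least $3/4$.

*Step 2: The number of cycles.* Continue in the setting of Step 1, and condition on such a fit. Every tested set $S$ has at most $n$ probes. Averaging Lemma S.1(c) over the bounded i.i.d. errors gives $\mathbb Ee^{\eta_0\Lambda(S)/2}\le e^{CD}$. For large $C_2$, each set is therefore flagged with probability at most $f=e^{-5D}\le e^{-5}/J$.

A test at level $j$ causes, in expectation, at most $\sum_{k\ge1}f^k2^{j+k}D\le4f2^jD$ check probes. There are $n/(2^jD)$ tests at that level. The expected total is thus at most $4f(J+1)n<n/4$. So the cycle completes all its steps with probability at least $(3/4)^2>1/2$.

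Return to the actual environment. Call a cycle *long* if the parameter changes within it, if it reaches round $T$, or if it completes all its steps. There are at most $s_T+\epsilon T/n$ long cycles. Couple each cycle with one whose parameter is frozen at its initial value. This shows that, given its past, each cycle is long with probability at least $1/2$.

The expected number of cycles is therefore at most $2(s_T+\epsilon T/n)$. Each uses at most $(C_1+2)n$ probes.

*Step 3: Errors.* A *piece* is the intersection of a stationary segment with the part of a cycle after its fit. The number of pieces is at most $s_T$ plus the number of cycles. We show that each piece has conditional expected error at most $Cn$.

On a piece, $\bar e=\|\widehat\theta-\theta_t\|_*^2$ is constant, and each step contributes expected error at most $2^J\bar e$. Fix a large constant $C_3$. If $2^J\bar e\le C_3$, the claim follows because there are at most $n$ steps.

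Otherwise, let $j\le J$ be the least nonnegative integer with $2^j\bar e\ge C_3$. Then $2^j\bar e\le C$. Take a fresh set $S$ of $2^{j+k}D$ probes under the current parameter, where $k\ge0$. Since $\Lambda(S)\ge\sum_S\Delta_t(\widehat\theta)$, Lemma S.1(b) gives

$$\mathbb P(S\text{ is not flagged})\le\exp(\eta_0C_2D-cC_32^kD)\le\exp(-2^{k+1}).$$

These probabilities sum over $k\ge0$ to less than $1/2$.

Divide the steps into the groups of $2^jD$ that are tested at level $j$, and consider a group that starts in the piece. With the parameter frozen, there is conditional probability at least $1/2$ that the group and every set of its check are flagged. In that case the cycle ends before the next group starts. A change of parameter also ends the piece.

Hence, in expectation, at most two groups start in the piece. At most one other group meets it. Its expected error is at most $3\cdot2^jD\cdot2^J\bar e\le Cn$.

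Combining the steps gives $\mathbb EK\le C(\epsilon T+s_Tn)$. Since $n\le2D/\epsilon$, part 3 follows. $\square$

### S.2.3 Proof of Proposition 3.2

We first specify the probability space. Given the contexts, draw two independent probe outcomes for every round from the start of the epoch. Reveal the first if the learner probes, and the second if the audits probe. This realizes the correct law of the interaction.

The learner's stand-alone run uses only the first copies and its own coins. After the conditioning in the proposition, its predictions and probe times are fixed. The second copies and the credits remain mutually independent. We use them to define all $L_{i,j}$ and all audits through the last batch, ignoring any interruption.

Renumber the remaining batches from 1. Let $S_i$ be the set of rounds of batch $i$ in which the learner does not probe. Put

$$a_i=\frac1d\sum_{t\in S_i}e_t(\widehat\theta_t),\qquad A(i,j)=\sum_{k=i}^ja_k,\qquad v_{i,j}=\sum_{k=i}^je^{-A(i,k-1)}.$$

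The total $A=\sum_ia_i$ is at most $K/d$.

**Step 1: The mean evidence.** For small $\eta$, Lemma S.1(c) gives $\mathbb Ee^{\eta\Lambda(I)/d}\le2\exp(\sum_{k\in I}a_k)$ for every interval $I$. Disjoint intervals are independent. Bounding the maximum in (5) by a sum gives

$$\mathbb EL_{i,j}\le2e^{A(i,j)}\sum_{k\ge0}\Big(\sum_{n\ge1}\frac1{4n^2}\Big)^k\le4e^{A(i,j)}.\tag{S.5}$$

The map $(x_k)\mapsto(\sum_k1/x_k)^{-1}$ is concave and increasing on positive vectors. Jensen's inequality and (S.5) therefore give

$$\mathbb P(i\text{ is active in }j)\le\frac\kappa b\,\mathbb E\Big(\sum_{k=i}^jL_{i,k-1}^{-1}\Big)^{-1}\le\frac{4\kappa}{b\,v_{i,j}}.\tag{S.6}$$

**Step 2: Telescoping.** We have $v_{j,j}=1$, and $v_{i,j}=1+e^{-a_i}v_{i+1,j}$ for $i<j$. For $i<j$, it follows that

$$\frac1{v_{i,j}}\le-\log\Big(1-\frac1{v_{i,j}}\Big)=a_i+\log v_{i,j}-\log v_{i+1,j}.$$

If $j-b<i_0\le j$, then $v_{i_0,j}\le b$. Summing gives

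$$\sum_{i=i_0}^j\frac1{v_{i,j}}\le\log(eb)+A(i_0,j).\tag{S.7}$$

**Step 3: Probes.** Only audits $i>j-b$ can be active in batch $j$. By (S.6), (S.7) and (4), the expected number of audited batches is at most

$$\frac{4\kappa}b\{N\log(eb)+bA\}\le4\kappa(b+A).$$

The learner makes at most $K$ probes. By Markov's inequality, the total number of probes reaches $B$ with probability at most $K/B+4\kappa(1+K/B)$.

**Step 4: Alarms.** Fix $i\le j<i+b$. Let $k^*$ be the first $k\ge i$ with $v_{i,k}\ge v_{i,j}/2$. If audit $i$ ever raises an alarm, then either it is active in batch $k^*$, or $W_iL_{i,k}\ge b^2$ for some $k\in[i,k^*)$.

By (S.6), the first event has probability at most $8\kappa/(bv_{i,j})$.

For $k\in[i,k^*)$ we have $v_{i,j}/2<v_{i,j}-v_{i,k}\le be^{-A(i,k)}$. So (S.5) gives

$$\mathbb P(W_iL_{i,k}\ge b^2)\le\frac{4\kappa e^{A(i,k)}}{b^3}\le\frac{8\kappa}{b^2v_{i,j}}.$$

There are at most $b$ such $k$. Hence audit $i$ raises an alarm with probability at most $16\kappa/(bv_{i,j})$.

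Split the batches into at most $\lceil N/b\rceil$ consecutive groups of size at most $b$. For each $i$, take $j$ to be the last batch of its group. By (S.7) and (4), the probability of any alarm is at most

$$\frac{16\kappa}b\{\lceil N/b\rceil\log(eb)+A\}\le32\kappa(1+K/B).$$

Add the bound from Step 3. Since $36\kappa<1/8$, the proposition follows. $\square$

### S.2.4 Proof of Proposition 3.3

**Step 1: The comparator.** Take $s$ and a comparator attaining $\Gamma$. Within each batch, replace the comparator by its first value, and call the result $(\vartheta_t)$. This alters at most $s\wedge N\le\sqrt{sN}$ batches. The new sequence is constant on each of at most $s$ intervals of batches.

Put $a_i^\circ=d^{-1}\sum_{t\in\text{batch }i}e_t(\vartheta_t)$. Put $\gamma_i=\log(8|I|^2)$ if batch $i$ immediately follows one of these intervals $I$, and $\gamma_i=0$ otherwise. Since $\log(8n^2)\le C\sqrt n$, Cauchy–Schwarz gives $\sum_i\gamma_i\le C\sqrt{sN}$. Therefore

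$$d\sum_{i\le N}(a_i^\circ+\gamma_i)\le C\Gamma.\tag{S.8}$$

Now fix an epoch. Use the conditioning and numbering of Section S.2.3, and let $\tau$ be the last batch of the epoch. Define

$$g_i=\frac\eta d\sum_{t\in S_i}\{\ell_t(\widehat\theta_t)-\ell_t(\vartheta_t)\},\qquad h_i=(g_i\wedge1)-\gamma_i,\qquad H(i,j)=\sum_{k=i}^jh_k.$$

In (5), choose the partition that cuts at the comparator's change-points. Each penalized interval lies in a comparator interval that ends at the same batch. Its penalty is therefore covered by $\gamma$ at the next batch. Hence

$$L_{i,j}\ge e^{H(i,j)}.\tag{S.9}$$

**Step 2: Errors produce evidence.** The numbers $a_i$ and $a_i^\circ$ are bounded. Cauchy–Schwarz and Lemma S.1 give, with constants independent of $\eta\le\eta_0/2$,

$$\mathbb Ee^{-g_i}\le e^{\eta(-ca_i+Ca_i^\circ)},\qquad \mathbb Eg_i^2\le C\eta^2(a_i+a_i^\circ).$$

Since $e^{-(g\wedge1)}\le e^{-g}+g^2$, it follows that

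$$\mathbb Ee^{-(g_i\wedge1)}\le1+\eta(-ca_i+Ca_i^\circ)+C\eta^2(a_i+a_i^\circ).$$

Fix $\eta$ small enough. The right side is then at most $\exp(-c'a_i+C'a_i^\circ)$ for constants $c',C'>0$.

Put $Z_n=\sum_{i\le n}(c'a_i-C'a_i^\circ-\gamma_i)$. The process $\exp\{Z_n-H(1,n)\}$ is a nonnegative supermartingale starting from 1. By the maximal inequality, for $x\ge0$,

$$\mathbb P\{Z_\tau-H(1,\tau)>x\}\le e^{-x}.\tag{S.10}$$

**Step 3: Evidence produces an alarm.** Condition also on all probe outcomes, so that only the credits are random. Fix a batch $n$. For $i\le n$, put

$$w_i=\sum_{k=i}^ne^{-H(i,k-1)}+b^2e^{-H(i,n)},\qquad w_{n+1}=b^2.$$

If $W_i\ge w_i$, then (S.9) shows that audit $i$ can pay for every batch through $n$, and that $W_iL_{i,n}\ge b^2$. So it raises an alarm by the end of batch $n$.

We have $w_i=1+e^{-h_i}w_{i+1}\ge1+1/e$, because $h_i\le1$ and $w_{i+1}\ge1$. Since $-\log(1-x)\le2x$ on $[0,3/4]$,

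$$\frac2{w_i}\ge-\log\Big(1-\frac1{w_i}\Big)=h_i+\log w_i-\log w_{i+1}.$$

Summing gives $2\sum_{i\le n}1/w_i\ge H(1,n)-2\log b$. The credits are independent, and $\mathbb P(W_i\ge w_i)=\kappa/(bw_i)$. Therefore

$$\mathbb P(\tau>n\mid\text{outcomes})\le\exp\Big[-\frac\kappa{2b}\{H(1,n)-2\log b\}\Big].$$

Apply this at the first $n$, if there is one, with $H(1,n)>2\log b+2bx/\kappa$. That index depends only on the outcomes. Since $h_\tau\le1$, we obtain

$$\mathbb P\{H(1,\tau)>1+2\log b+2bx/\kappa\}\le e^{-x}.\tag{S.11}$$

**Step 4: Regret.** By (S.10) and (S.11), $\mathbb P\{Z_\tau>Cb(1+x)\}\le2e^{-x}$. So $\zeta=(Z_\tau)_+/(C''b)$ satisfies $\mathbb Ee^\zeta\le2$ for a large constant $C''$.

The epoch has at most $B+d\le2B$ probes. By (3), its regret is at most

$$CB+Cd\sum_{i\le\tau}a_i\le CB(1+\zeta)+Cd\sum_{i\le\tau}(a_i^\circ+\gamma_i).$$

Take $\omega_i=Cd(a_i^\circ+\gamma_i)$ and use (S.8). $\square$

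## S.3 Proof of Theorem 3.1

### S.3.1 Regret Decomposition

Let $q_k$ be the probability that stage $k$ starts. The epochs occupy disjoint batches, and the leftover rounds cost at most $Cd\le CB_0$. Proposition 3.3 therefore gives

$$\mathbb ER_T\le C\,\mathbb E\Gamma+C\sum_kB_kq_k.\tag{S.12}$$

The sum is finite because there are at most $N$ epochs. Note also that $B_0\le2\rho_1$.

### S.3.2 Bounding the Sum of Budgets

Fix one learner. Let $\mathcal S_k$ be the event that its epoch in stage $k$ starts, and let $K_k$ be its stand-alone cost from that time. Suppose there are numbers $B^*$ and $x_k\ge0$ such that

$$\mathbb E[K_k\mathbb I_{\mathcal S_k}]\le q_kB_k/16+x_k\qquad\text{whenever }B_k\ge B^*.\tag{S.13}$$

Stage $k+1$ starts only if this epoch is interrupted. Proposition 3.2 then gives $q_{k+1}\le q_k/4+2x_k/B_k$ for these $k$. Equivalently,

$$B_{k+1}q_{k+1}\le\tfrac12B_kq_k+4x_k.$$

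The first budget that is at least $B^*$ is at most $B_0+2B^*$. The earlier budgets form a geometric sum. Summing the recursion and using (S.12),

$$\mathbb ER_T\le C\Big(\mathbb E\Gamma+\rho_1+B^*+\sum_{k:B_k\ge B^*}x_k\Big).\tag{S.14}$$

Choose $c_0$ so small that the term $C\epsilon T$ in Proposition 3.1 is at most $B/32$. Require also that $c_0B/T\ge1/2$ implies $K\le B/16$, which is possible because $K\le CT$ always. It remains to verify (S.13) when $\epsilon=c_0B_k/T<1/2$.

### S.3.3 The Three Bounds

**Part 1.** Condition on the contexts throughout, and fix $s\le T/d$. If $\epsilon\ge\rho_s/T$, then $\epsilon\ge\sqrt{sd/T}$, and so

$$sd\,\epsilon^{-1}\log(1/\epsilon)\le\rho_s.\tag{S.15}$$

By Proposition 3.1(1), Learner S has conditional expected cost at most $B_k/16$ whenever $B_k\ge B^*=C(\rho_s+M_s)$. Thus (S.13) holds with $x_k=0$.

Also $\Gamma\le\rho_s+M_s$ and $\rho_1\le\rho_s$. Apply (S.14), minimize over $s$, and average over the contexts.

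**Part 2.** Put $\phi=d^{1/3}V_T^{1/3}T^{2/3}$. If $dV_T>T$, the claim follows from $R_T\le CT$. Otherwise take

$$s=\max\{1,\lfloor(V_T^2T/d)^{1/3}\rfloor\}\le T/d.$$

This choice satisfies

$$\sqrt{sdT}\le\sqrt{dT}+\phi,\qquad TV_T/s\le2\phi.\tag{S.16}$$

With (2), we get $\mathbb E\Gamma\le\sqrt{dT}+5\phi$.

Apply Proposition 3.1(2), conditionally on the contexts and the history before the epoch, together with (S.15) for $s=1$. This shows that Learner D satisfies (S.13) with

$$B^*=C(\rho_1+\phi),\qquad x_k=C\phi^3/B_k^2.$$

These $x_k$ sum to at most $C\phi$ over $B_k\ge B^*$. Part 2 follows from (S.14).

**Part 3.** Write $s=s_T$, so that $\Gamma\le\sqrt{sdT}\le\bar\rho_s$. Given the history before an epoch, the future contexts are still i.i.d. Hence Proposition 3.1(3) applies conditionally on that history.

If $\epsilon\ge\bar\rho_s/T$, then $\epsilon\ge\sqrt{s/T}$, and

$$s\,\epsilon^{-1}\{d+\log\log(8/\epsilon)\}\le\bar\rho_s.$$

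So Learner R satisfies (S.13) with $B^*=C\bar\rho_s$ and $x_k=0$. Part 3 follows from (S.14). $\square$

### S.3.4 Proof of Corollary 3.1

Condition on the contexts. Let $B^*=C\min_{s\le T/d}(\rho_s+M_s)$ as in Part 1, and let $k^*$ be the first stage with $B_{k^*}\ge B^*$. Then $B_{k^*}\le CB^*$.

Each of the $m$ epochs of Learner S in this stage is interrupted with conditional probability at most $1/4$. So stage $k^*+1$ starts with probability at most $4^{-m}$.

The scheduled budgets of all epochs through stage $k^*$ sum to at most $6mB_{k^*}$. Put $\zeta=0$ for epochs that never start. Proposition 3.3, Jensen's inequality and successive conditioning give

$$\mathbb E\exp\Big(\sum_{\text{epochs through stage }k^*}\frac{B}{B_{k^*}}\,\zeta\Big)\le2^{6m}.$$

Thus $\sum B\zeta\le6mB_{k^*}$, except with probability $e^{-m}$. Outside the two exceptional events, Proposition 3.3 gives

$$R_T\le C(mB_{k^*}+\Gamma)\le CmB^*.$$

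This is the first claim.

Now let the contexts be independent and $m=\lceil\log T\rceil$. The first rate in (1) follows by taking $s=s_T$, and it is trivial if $s_T>T/d$. The second rate is trivial if $dV_T>T$.

Otherwise take $s$ as in Part 2. The error of the comparator used in (2) is a sum of independent variables in $[0,C]$. By Bernstein's inequality, $M_s\le4TV_T/s+C\log T$ with probability at least $1-1/T$. Combining this with (S.16) and $\rho_s\le\sqrt{sdT\log(eT)}$ gives the second rate in (1). The total failure probability is at most $3/T$. $\square$
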